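# Simultaneous Diagonalization and Minimax Recovery for Linear Inverse Problems without Homogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wavelet-Vaguelette Decomposition (WVD) diagonalizes a dilation-homogeneous operator together with a Besov prior. We ask which other operators allow this, in any basis or frame. A bounded operator can be diagonalized by dual frames together with a space $B^{\sigma}_{1,1}$, with subpolynomial distortion, if and only if it has linear regularizers whose bounds on that space are subpolynomial. Bounded distortion is rigid: a convolution on $\mathbb R^d$ admits it only if wavelets already provide it.

For every operator on the torus that meets the criterion, we determine the minimax $L^2$ risk in white noise of level $\epsilon$, over the associated $B_{p,p}$ balls with $1\le p<2$, to within a factor $\epsilon^{o(1)}$. Coordinatewise thresholding attains it to that accuracy. If Tikhonov regularization is uniformly bounded on the Besov space, the factor is a power of $\log(1/\epsilon)$, and the risk is an explicit function of the inner products between wavelets and singular functions.

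A parallel formula holds, up to logarithms, for polynomially varying functions of a symmetric Markov generator, with smoothness measured by the generator. It requires only a polynomial upper bound on the spectral function, and it holds uniformly over finite weighted graphs.

**Keywords.** Wavelet-Vaguelette Decomposition, Frames, Besov Spaces, Minimax Estimation, Tikhonov Regularization, Markov Semigroups, Deconvolution.

## 1 Introduction

Suppose we observe
$$Y=Kf+\epsilon W,\tag{1}$$
where $K$ is a linear operator and $W$ is Gaussian white noise. We wish to recover $f$ in $L^2$, knowing that it lies in a Besov ball with $p<2$.

### 1.1 The Scope of the WVD

Donoho [8] showed that for integration, fractional integration and the Radon transform, one wavelet basis nearly diagonalizes both $K$ and the prior information. Shrinking coefficients in that basis attains the minimax rate, in a range of smoothness where linear methods cannot.

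He also remarked that simultaneous diagonalization is impossible in general. He restricted the method to essentially scale-invariant problems, and set aside boxcar convolution, band-limiting and Gaussian convolution [8, §§1.5, 10.2]. Later accounts describe homogeneity as the condition for a WVD [7, 14].

The failure of wavelets does not exclude some other system. Two questions therefore remain. For which operators does any system diagonalize both operator and prior? And what is the minimax risk for those operators?

### 1.2 Stable Regularization

The first answer involves the classical linear methods. A regularizer at level $\kappa$ splits $f$ into a part that $K$ shrinks by the factor $\kappa$ and a part that can be read from $Kf$ with amplification $1/\kappa$. Tikhonov's method is an example. We call $K$ *stable* if the splitting can be done with bounds $\kappa^{-o(1)}$, including in the norm of a space $B^\sigma_{1,1}$ such as the Bump Algebra.

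- Diagonalization by frames with subpolynomial distortion is possible exactly when $K$ is stable (Theorem 1).
- For convolutions on $\mathbb R^d$, bounded distortion is possible exactly when the symbol has essentially constant modulus on each octave (Theorem 2).
- Stability reaches much further than that. Periodic boxcar convolution is stable for every width. On the other hand, a simple zero of the symbol along a sphere, as in out-of-focus blur, destroys stability.

### 1.3 Optimality

For stable operators the diagonal form solves the statistical problem. The frames are redundant and their noise is strongly dependent, so the near-independence argument of [8] does not apply. In its place we count degrees of freedom with the diagonal of the kernel of the squared regularizer. The same function controls the risk of thresholding and the size of a hard subproblem.

Theorem 3 gives the result for Besov balls. Theorem 4 gives it for Markov generators, where no metric, doubling condition or off-diagonal heat kernel estimate is assumed.

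### 1.4 Earlier Work

Galerkin methods [3] assume that the operator is equivalent to a fixed Sobolev smoothing. Needlets [18] localize particular singular systems. Heat kernel frames [5] are built under doubling and kernel estimates. The filters of Theorem 4 are of the kind used in diffusion and spectral graph wavelets [4, 15]. Thresholding with such frames on graphs was studied in [13]. Our contribution there is a matching lower bound without geometric hypotheses.

Diagonal frame decompositions [10, 11] generalize the WVD relations in Hilbert space, without requiring the frame to characterize a Besov norm. Boxcar deconvolution has been analyzed under Diophantine conditions on the width [16]. Polyhedral estimates [17] apply to arbitrary operators and convex classes, and are proved near-minimax in certain special cases.

Several tools are borrowed. Regularizers are linear near-minimizers for a $K$-functional, whose stability in a third norm is studied in [19]. The idea that a large heat trace produces sparse, nearly invariant vectors appears in [1]. Section 3 uses Rudin's averaging of projections [21] and an argument modeled on Schwartz's example in spectral synthesis [22].

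### 1.5 Contents

Section 2 proves the criterion, and Section 3 applies it to convolutions. Section 4 states the minimax results. Sections 5, 6 and 7 prove them.

## 2 Simultaneous Diagonalization

### 2.1 Besov Balls as $L^p$ Balls

Let $(\psi_\lambda)$ be Meyer's orthonormal wavelet basis on $\mathbb T^d$ or $\mathbb R^d$, with levels $j\ge0$ and the scaling functions counted at level 0. Fix $1\le p<2$ and $\sigma$ with $s=\sigma+d/2-d/p>0$. Give an index at level $j$ the mass
$$\mu(\lambda)=2^{2jsp/(2-p)},$$
and identify $f$ with the function $\lambda\mapsto\langle f,\psi_\lambda\rangle\mu(\lambda)^{-1/2}$.

Then $L^2(\mu)$ is $L^2$, the norm of $L^p(\mu)$ is the wavelet norm of $B^\sigma_{p,p}$, and
$$X:=L^1(\mu)=B^{\sigma_1}_{1,1},\qquad \sigma_1=d/2+sp/(2-p).$$
The case $p=1$, $\sigma=d$ is the inhomogeneous Bump Algebra.

More generally, let $\Omega$ be countable, let $\mu(x)\ge1$ for all $x$, and let $K$ map real $L^2(\mu)$ into a Hilbert space with $\|K\|\le1$. We write $\|\cdot\|$ for Hilbert norms, $\|\cdot\|_q$ for the norm of $L^q(\mu)$, and $|K|=(K^*K)^{1/2}$. A self-adjoint operator with norm at most $B$ on $X$ has norm at most $B$ on every $L^q(\mu)$, by duality and interpolation.

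### 2.2 The Criterion

**Definition 1.** A *diagonalization to depth $\delta\ge0$ with bound $D\ge1$* consists of two systems $(g_i)$, $(\tilde g_i)$ and numbers $\kappa_i\ge0$, $w_i>0$. We require $f=\sum_i\langle f,\tilde g_i\rangle g_i$ on $L^2$, and that each of the two systems satisfies
$$\sum\langle f,g_i\rangle^2\le D^2\|f\|^2,$$
$$\sum\kappa_i^2\langle f,g_i\rangle^2\le D^2\|Kf\|^2,\qquad \Big\|K\sum c_ig_i\Big\|^2\le D^2\sum(\kappa_i^2+\delta^2)c_i^2,$$
$$\sum w_i|\langle f,g_i\rangle|\le D\|f\|_1,\qquad\|g_i\|_1\le Dw_i .$$
It is *exact* if $\delta=0$. Let $D(\delta)$ be the infimum of the possible bounds.

The second line is the quasi-singular value relation of the WVD, with sensitivities below $\delta$ left unresolved. The third says that coefficient sizes determine the norm of $X$.

Suppose an orthonormal basis is unconditional for $X$ and satisfies $\|Kf\|^2\asymp\sum\kappa_i^2\langle f,g_i\rangle^2$. Then it is an exact diagonalization, because every normalized unconditional basis of $\ell^1$ is equivalent to the standard one [20].

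**Definition 2.** A *regularizer at level $\kappa$ with bound $B\ge1$* is a self-adjoint operator $T$ with
$$\|Tf\|_1\le B\|f\|_1,\qquad\|KTf\|\le B\min(\kappa\|f\|,\|Kf\|),\qquad\|f-Tf\|\le B\|Kf\|/\kappa .$$
Let $B(\delta)$ be the infimum of the $B$ for which regularizers exist at all levels $\delta\le\kappa\le1$. We call $K$ *stable* if $B(\delta)=\delta^{-o(1)}$ as $\delta\to0$.

**Theorem 1.** *For $0<\delta<1$ and every integer $n\ge1$,*
$$B(\delta)\le3D(\delta)^2,\qquad D(\delta)\le\delta^{-1/n}\,(4B(\delta))^{(n+2)^2}.$$
*Hence $D(\delta)=\delta^{-o(1)}$ if and only if $K$ is stable.*

**Proof.** Given a diagonalization and $\kappa\ge\delta$, put $Pf=\sum_{\kappa_i\le\kappa}\langle f,\tilde g_i\rangle g_i$. Definition 1 gives
$$\|Pf\|_1\le D^2\|f\|_1,\quad\|KPf\|\le\sqrt2D^2\kappa\|f\|,\quad\|f-Pf\|\le D^2\|Kf\|/\kappa,$$
and also $\|K(f-Pf)\|\le\sqrt2D^2\|Kf\|$. The adjoint $P^*$ has the same form with the two systems exchanged. So $(P+P^*)/2$ is a regularizer with bound $3D^2$.

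Conversely, put $\kappa_k=\delta^{k/n}$ and $T_0=I$. For $1\le k\le n$ let $T_k$ be a regularizer at level $\kappa_k$ with bound $B$. Telescoping gives
$$I=\sum_{k=1}^{n+1}P_k,\qquad P_k=T_0\cdots T_{k-1}(I-T_k)\ \ (k\le n),\qquad P_{n+1}=T_0\cdots T_n.\tag{2}$$
These operators need not commute.

Each factor $T_k$ or $I-T_k$ has norm at most $2B$ on $X$, on $L^2$, and for the seminorm $\|K\cdot\|$. Let $M$ be a product of at most $(n+1)^2$ such factors, and put $Q=(2B)^{(n+1)^2}$. Then $M$ has norm at most $Q$ on $X$ and on $L^2$. Moreover,
$$\|KMf\|\le Q\kappa_{k-1}\|f\|\ \text{ if $T_{k-1}$ occurs in }M,\qquad\|Mf\|\le Q\|Kf\|/\kappa_k\ \text{ if $I-T_k$ occurs in }M.\tag{3}$$
The same statements hold for $M^*$, which is the reversed product.

Expand $I=(\sum_kP_k)^{n+2}$ into $(n+1)^{n+2}$ words. In each word some letter $P_k$ occurs twice. Cut between two occurrences, and write the word as $SM$. Each of $S,S^*,M,M^*$ then satisfies the first inequality in (3), and also the second if $k\le n$.

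Let $e_x=1_x/\sqrt{\mu(x)}$. For each word and each $x\in\Omega$, take
$$g_i=Se_x,\qquad\tilde g_i=M^*e_x,\qquad w_i=\sqrt{\mu(x)},$$
and assign the sensitivity $\kappa_k$ if $k\le n$, or $0$ if $k=n+1$. The reproducing formula holds. For each word,
$$\sum_x\langle f,Se_x\rangle^2=\|S^*f\|^2,\qquad\sum_x\sqrt{\mu(x)}\,|\langle f,Se_x\rangle|=\|S^*f\|_1,$$
and likewise for $M^*$. Summing over words and using (3) verifies Definition 1 with $D=\delta^{-1/n}(n+1)^{n+2}Q$. This is at most the stated bound.

For the last assertion, let $\delta\to0$ and then $n\to\infty$. ∎

### 2.3 Sharp Regularizers

**Definition 3.** $K$ has *sharp regularizers* if there are $B$ and $c>0$ with the following property. Every level $0<\kappa\le1$ has a regularizer $T_\kappa$ with bound $B$ that commutes with $|K|$ and satisfies
$$0\le T_\kappa\le I,\qquad T_\kappa\le B\exp\big(-(|K|/\kappa)^c/B\big).$$

**Lemma 1.** *On any measure space, let $G\ge0$ be self-adjoint, and suppose that $t(t+G)^{-1}$ has norm at most $B$ on $L^1$ for all $t>0$. Then $\exp(-(G/t)^{1/4})$ has norm at most $2B$ on $L^1$.*

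**Proof.** Deforming Cauchy's formula onto the negative axis gives the classical identity
$$e^{-z^{1/4}}=\frac1\pi\int_0^\infty e^{-y}\sin y\;\frac{r}{r+z}\,\frac{dr}r,\qquad y=r^{1/4}/\sqrt2,\quad z\ge0 .$$
Substitute $z=G/t$. The weight has total variation $\frac4\pi\int_0^\infty e^{-y}|\sin y|\,dy/y\le2$. ∎

From exact data, Tikhonov's method returns $f-t(t+K^*K)^{-1}f$. Suppose these maps are bounded on $X$ uniformly in $t$. Put $E=\exp(-(|K|/\kappa)^{1/2})$ and $T_\kappa=I-(I-E)^2$. Then $I-T_\kappa\le|K|/\kappa$ and $T_\kappa\le2E$. By Lemma 1, *uniform boundedness of Tikhonov's method on $X$ implies that $K$ has sharp regularizers.*

## 3 Convolution Operators

### 3.1 Stable Symbols

**Proposition 1.** *Let $K$ be a real convolution on $\mathbb T^d$ with $\|K\|\le1$. Suppose that for $\nu\ne0$*
$$|\hat k(\nu)|\asymp|\nu|^{-\alpha}a(\nu)^\beta,\qquad a(\nu)=\int(1-\cos2\pi\nu\cdot y)\,\Pi(dy),$$
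*where $\alpha\ge0$, $\beta>0$ and $\Pi$ is a finite positive measure. Then $K$ has sharp regularizers for every $X=B^{\sigma_1}_{1,1}$.*

**Proof.** Let $(\chi_j)$ be a smooth, even, nonnegative dyadic partition of unity. Fix an integer $r\ge\beta$ and put $t_j=(2^{-j\alpha}/\kappa)^{1/\beta}$. Let $T_\kappa$ have symbol
$$m(\nu)=\sum_j\chi_j(\nu)\big[1-(1-e^{-t_ja(\nu)})^r\big]\quad(\nu\neq0),\qquad m(0)=e^{-|\hat k(0)|/\kappa}.$$
The sequence $e^{-ta}$ is the Fourier transform of a compound Poisson law. So each bracket has multiplier norm at most $2^r$ on $L^1(\mathbb T^d)$, and $m$ is bounded on $X$ uniformly in $\kappa$.

On the support of $\chi_j$ we have $|\hat k|\asymp\kappa(t_ja)^\beta$. Hence, for $\nu\ne0$,
$$0\le m\le1,\qquad1-m\le C|\hat k|/\kappa,\qquad m\le r\exp(-c(|\hat k|/\kappa)^{1/\beta}).$$
The value at $\nu=0$ obeys bounds of the same kind. ∎

Lebesgue measure $\Pi$ gives the homogeneous operators. A point mass, with $\alpha=1$ and $\beta=1/2$, gives the boxcar of any width, rational or not.

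### 3.2 Rigidity

Put $A_0=\{|\xi|<2\}$ and $A_j=\{2^{j-1}<|\xi|<2^{j+1}\}$ for $j\geq1$.

**Theorem 2.** *Let $K\ne0$ be a real convolution on $\mathbb R^d$ with $\|K\|\le1$, and let $X=B^{\sigma_1}_{1,1}(\mathbb R^d)$.*

*(a) An exact diagonalization exists if and only if*
$$\operatorname*{ess\,sup}_{A_j}|\hat k|\le C\operatorname*{ess\,inf}_{A_j}|\hat k|\qquad\text{for some $C$ and all }j .$$
*In that case Meyer's wavelets provide one.*

*(b) Suppose $d\ge2$ and $|\hat k(\xi)|\asymp\big||\xi|-r\big|$ near a sphere $|\xi|=r>0$. Then $B(\delta)\ge c\,\delta^{-1/3}$, so $K$ is not stable.*

**Proof.** We first reduce to multipliers. Conjugate a bounded operator by translations, average over larger and larger balls, and take a weak limit. The limit commutes with translations, so it is a Fourier multiplier. A diagonal argument treats countably many operators at once.

Give $X$ its Littlewood-Paley norm, which changes only constants. This norm, the $L^2$ norm and $\|K\cdot\|$ are convex, translation invariant and weakly lower semicontinuous on $L^2$. So the inequalities used below survive the averaging.

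Choose Schwartz functions $f_j$ with $\|f_j\|_{L^1(\mathbb R^d)}\le C$, such that $\hat f_j=1$ on $A_j$ and $\hat f_j$ is supported in a slightly larger shell or ball. On functions with such spectrum, the norm of $X$ is comparable to $2^{j\sigma_1}\|\cdot\|_{L^1(\mathbb R^d)}$. A multiplier $m$ bounded on $X$ therefore agrees on $A_j$ with the Fourier transform of an integrable function, of norm at most $C\|m(D)f_j\|_X/\|f_j\|_X$. In particular, $m$ is continuous there.

(a) Given an exact diagonalization, let $P_kf=\sum_{\kappa_i\le2^k}\langle f,\tilde g_i\rangle g_i$ for $k\in\mathbb Z$. Besides the bounds in the proof of Theorem 1, we have
$$\sum_k\|(P_{k+1}-P_k)f\|_1\le D^2\|f\|_1.$$
Averaging gives multipliers $m_k$ such that, uniformly in $j$,
$$|m_k\hat k|\le C_12^k,\qquad|1-m_k|\le C_1|\hat k|2^{-k},\qquad\sum_k\sup_{A_j}|m_{k+1}-m_k|\le C_2 .$$

Let $k_-$ and $k_+$ be the essential infimum and supremum of $|\hat k|$ on $A_j$. The set $A_j$ is connected if $d\ge2$ or $j=0$. Otherwise we use its positive half, since $|\hat k|$ is even.

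Suppose $4C_1k_-<2^k<k_+/(4C_1)$. Then $\operatorname{Re}m_k$ takes a value at least $3/4$ and a value at most $1/4$. By continuity it lies in $(1/3,2/3)$ on a nonempty open set, and there $|\hat k|\le3C_12^k$ almost everywhere. Fix an integer $a\geq1$ with $2^a\ge18C_1^2$. On that open set $|1-m_{k+a}|\le1/6$, so
$$\sup_{A_j}|m_{k+a}-m_k|\ge1/6 .$$
At most $6aC_2$ integers $k$ can have this property. Hence $k_+\le Ck_-$.

Conversely, assume the condition, and let $\kappa_j$ be the essential supremum of $|\hat k|$ on $A_j$. Consecutive shells overlap, so $\kappa_j\asymp\kappa_{j+1}$. Each level of Meyer's basis has spectrum in boundedly many neighboring shells. Plancherel's theorem then gives $\|Kf\|^2\asymp\sum\kappa_j^2\langle f,\psi_\lambda\rangle^2$.

(b) Average a regularizer at level $\delta$ with bound $B$. Near the sphere, the resulting $m$ is the Fourier transform of a function $F$ with $\|F\|_{L^1}\le CB$. It equals 1 on the sphere. It has modulus at most $1/2$ on the sphere of radius $r+t$, where $t=C'B\delta$. We may assume $t$ is small, since otherwise $B\ge c/\delta$.

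Let $\Theta$ be the Fourier transform of the uniform law on the unit sphere. Both $\Theta(x)$ and its gradient are $O(|x|^{-1/2})$. Therefore $|\Theta(rx)-\Theta((r+t)x)|\le Ct^{1/2}$ for all $x$. Comparing the means of $m$ on the two spheres gives
$$1/2\le Ct^{1/2}\|F\|_{L^1}\le CB^{3/2}\delta^{1/2}.\qquad∎$$

By (a), none of the three operators set aside in [8] has an exact diagonalization on the line, in any basis or frame. Part (b) applies to convolution with the indicator of a disc.

## 4 Inversion from Noisy Data

### 4.1 The Risk Functional

For a bounded function $h\ge0$ on a measure space, put $H=\|h\|_\infty$ and
$$\varphi(h,\tau)=\sup_{0<u<H}\min\Big\{\tau^2\big(1+u\,\mu\{h>u\}\big),\ \ \tau^{2-p}u^{1-p/2},\ \ u^{2/p-1}\Big\},\tag{4}$$
with $\varphi(0,\tau)=0$. The minimum is the familiar risk proxy for an $\ell^p$ ball of radius $u^{1/p-1/2}$, in dimension $1+u\mu\{h>u\}$, at noise level $\tau$.

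The functional is nondecreasing in both arguments. For $c\ge1$,
$$\varphi(ch,\tau)\le c\,\varphi(h,\tau),\qquad\varphi(h,c\tau)\le c^2\varphi(h,\tau),\qquad\varphi\Big(\sum_{i=1}^rh_i,\tau\Big)\le r^2\max_i\varphi(h_i,\tau).\tag{5}$$
The last inequality follows from $\{\sum h_i>u\}\subset\bigcup\{h_i>u/r\}$. The middle term in (4) is a geometric mean of $\tau^2$ and $u^{2/p-1}$, so also
$$\min(\tau^2,H^{2/p-1})\le\varphi(h,\tau)\le H^{2/p-1}.\tag{6}$$

### 4.2 Form of the Estimator

Return to the setting of Section 2.1, and assume that
$$\sum_x\mu(x)^{-\gamma}<\infty\quad\text{for some }\gamma>0 .\tag{7}$$
This holds for Besov balls on the torus. Put $\mathbf d_x=1_x/\mu(x)$, so that $\langle v,\mathbf d_x\rangle=v(x)$ and $\|\mathbf d_x\|\le1$.

Take levels $1=\kappa_0>\dots>\kappa_n$ and self-adjoint operators $T_0=I,T_1,\dots,T_n$ with $\|f-T_kf\|\le\Gamma\|Kf\|/\kappa_k$. Put $h_k(x)=\|T_k\mathbf d_x\|^2$. By (2),
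$$f=\sum_{k=1}^nT_0\cdots T_{k-2}\,v_k+T_0\cdots T_nf,\qquad v_k=T_{k-1}(I-T_k)f,\tag{8}$$
where the product is empty for $k=1$.

We have $|v_k(x)|\le\Gamma h_{k-1}(x)^{1/2}\|Kf\|/\kappa_k$. By the Riesz theorem there is a vaguelette $u_{k,x}$ with
$$\langle Kf,u_{k,x}\rangle=v_k(x),\qquad\|u_{k,x}\|\le\Gamma h_{k-1}(x)^{1/2}/\kappa_k .$$

Set $\eta=\epsilon^{8/(2-p)}$, $\ell=(\gamma+1)\log(1/\eta)$ and $\tau_k=\Gamma\epsilon/\kappa_k$. If $\mu(x)\le1/\eta$, estimate $v_k(x)$ by soft thresholding $\langle Y,u_{k,x}\rangle$ at $\tau_k\sqrt{2\ell h_{k-1}(x)}$. Otherwise estimate it by zero. Insert these estimates in (8) and drop the last term. Only polynomially many coefficients are used.

### 4.3 Optimality over Besov Balls

Let $\mathcal R^*(\epsilon)=\inf_{\hat f}\sup_{\|f\|_p\le1}E\|\hat f-f\|^2$. Let $\mathcal R^T(\epsilon)$ be the maximum risk of the estimator above, with the choices of $\kappa_k$ and $T_k$ specified below.

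**Theorem 3.** *Assume $1\le p<2$, $\|K\|\le1$ and (7).*

*(a) Suppose $K$ has sharp regularizers. Put*
$$q_\kappa(x)=\|1_{[0,\kappa]}(|K|)\,\mathbf d_x\|^2,\qquad\Phi(\epsilon)=\sup_{\kappa>0}\varphi(q_\kappa,\epsilon/\kappa).$$
*Take $n=\lceil\log_2(1/\epsilon)\rceil$ and $\kappa_k=2^{-k}$, and let $T_k$ be the sharp regularizer at level $\kappa_k$ for $k\geq1$. Then for some $C$ and all small $\epsilon$,*
$$\Phi(\epsilon)\log^{-C}(1/\epsilon)\le\mathcal R^*(\epsilon)\le\mathcal R^T(\epsilon)\le\Phi(\epsilon)\log^C(1/\epsilon).$$

*(b) Suppose $K$ is stable. Fix $n$ and take $\kappa_k=\epsilon^{k/n}$. For $k\geq1$ let $T_k$ be the $n$-th power of a regularizer at level $\kappa_k$ with bound $\epsilon^{-o(1)}$. Put $\Phi_n(\epsilon)=\max_{0\le k\le n}\varphi(h_k,\epsilon/\kappa_k)$. Then for all small $\epsilon$,*
$$\epsilon^{C/n}\Phi_n(\epsilon)\le\mathcal R^*(\epsilon)\le\mathcal R^T(\epsilon)\le\epsilon^{-C/n}\Phi_n(\epsilon),$$
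*where $C$ depends only on $p$. Letting $n\to\infty$ slowly gives agreement to within $\epsilon^{o(1)}$.*

Suppose $K$ has singular values $k_\nu$ and singular functions $e_\nu$, including a basis of its kernel. In the Besov case,
$$q_\kappa(\lambda)=\mu(\lambda)^{-1}\sum_{k_\nu\le\kappa}\langle\psi_\lambda,e_\nu\rangle^2 .$$
So in (a) the risk is determined by the share of each wavelet that lies in the poorly observed singular directions. For homogeneous operators that share is essentially 0 or 1. For the operators of Proposition 1 it is a weighted count of the small values of $|\hat k|$ in an octave.

### 4.4 Markov Operators

Now let $(\Omega,\mu)$ be a probability space with separable $L^2$, and let $e^{-tL}$ be a symmetric Markov semigroup with $L1=0$. Suppose $G=I+L$ has an orthonormal basis of eigenfunctions $e_\nu$ with eigenvalues $\lambda_\nu$. Put
$$q_j(x)=\sum_{2^j\le\lambda_\nu<2^{j+1}}e_\nu(x)^2,\qquad j\ge0 .$$
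The only assumption on the space is
$$q_j\le N2^{j\gamma}\quad\text{for all }j,\qquad\text{with }N\ge1,\ \gamma\ge0.\tag{9}$$
Every finite weighted graph satisfies (9) with $\gamma=0$ and $N=1/\min_x\mu(x)$.

Let $K=k(G)$, where $k$ is a bounded positive function on $[1,\infty)$ with
$$k(1)=1,\qquad k(u)/k(v)\le A\max(u/v,v/u)^A .$$
The class of objects is $\mathcal F=\{G^{-\sigma}\theta:\|\theta\|_p\le1\}$.

**Theorem 4.** *Let $1\le p<2$, $\sigma>\gamma(1/p-1/2)$ and $\epsilon\le1/2$. Put*
$$\Phi=\sup_{j\ge0}\,2^{-2j\sigma}\varphi\big(q_j,\ \epsilon2^{j\sigma}/k(2^j)\big).$$
*The minimax risk over $\mathcal F$ in (1), and the maximum risk of the thresholding estimator of Section 7.2, both lie within a factor $C\log^C(2N/\epsilon)$ of $\Phi$. The constant $C$ depends only on $p,\sigma,\gamma,A$.*

Suppose each $q_j$ is a constant $n_j$, as on a vertex-transitive graph or a compact homogeneous space. With $\epsilon_j=\epsilon/k(2^j)$ and $C_j=2^{-j\sigma}n_j^{1/p-1/2}$,
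$$\Phi\asymp\sup_{j:\,n_j\ge1}\min\{n_j\epsilon_j^2,\ \epsilon_j^{2-p}C_j^p,\ C_j^2\}.$$
This is the risk proxy for a WVD with $n_j$ coefficients at level $j$.

## 5 Thresholding in One Band

In this section and the next, $T$ is self-adjoint with norm at most $B\ge1$ on $L^1(\mu)$. We assume that
$$Tg(x)=\langle g,t_x\rangle,\qquad h(x)=\|t_x\|^2,\qquad H=\|h\|_\infty<\infty .$$
Since $T$ is bounded on $L^\infty$, we have $\|t_x\|_1\le B$ almost everywhere. By duality $T$ maps $L^1$ to $L^2$ with norm at most $H^{1/2}$. Interpolation gives
$$\|Tg\|\le BH^{1/p-1/2}\|g\|_p.\tag{10}$$

**Lemma 2.** *Let $v=Tg$ with $\|g\|_p\le B$. Observe $v(x)+z(x)$, where $z(x)$ is centered Gaussian with variance at most $\tau^2h(x)$. Let $\ell\ge1$. Define $\hat v$ by soft thresholding at $\tau\sqrt{2\ell h(x)}$ on a set $\Omega_0$, and put $\hat v=0$ elsewhere. Then for $\eta>0$,*
$$E\|\hat v-v\|^2\le CB^4\ell\Big[\big(1+\log_+\tfrac H\eta\big)\varphi(h,\tau)+(\tau^2\eta)^{1-p/2}\Big]+\tau^2e^{-\ell}\int_{\Omega_0}h\,d\mu+\int_{\Omega_0^c}v^2d\mu .$$

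**Proof.** At unit noise level, soft thresholding at $t$ has risk at most $e^{-t^2/2}+\min(v^2,1+t^2)$ [9]. So the risk at $x\in\Omega_0$ is at most
$$\tau^2h\,e^{-\ell}+3\ell\min(v^2,\tau^2h).$$
The dependence among the $z(x)$ plays no role. It remains to bound $\int\min(v^2,\tau^2h)\,d\mu$.

We use $\|v\|_p\le B^2$ and $\min(v^2,b^2)\le|v|^pb^{2-p}$. The set $\{h\le\eta\}$ contributes at most $B^4(\tau^2\eta)^{1-p/2}$.

The rest is covered by at most $C(1+\log_+(H/\eta))$ sets $\{u<h\le2u\}$ with $u<H$. By (10), each contributes at most
$$2B^4\min\{\tau^2u\,\mu\{h>u\},\ \tau^{2-p}u^{1-p/2},\ H^{2/p-1}\}.$$
If $u^{2/p-1}\ge\tau^2$, the third term in (4) is at least the second, so this minimum is at most $\varphi(h,\tau)$. Otherwise the second term is at most $\tau^2$, and (6) gives the same conclusion. ∎

## 6 Lower Bounds on Minimax Risk

**Lemma 3.** *Let $K_0$ and $\Lambda$ be bounded operators on $L^2(\mu)$, and let $\kappa,\omega,\eta>0$. Suppose that for almost every $x$ with $h(x)>\eta$,*
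$$\|K_0t_x\|^2\le\kappa^2h(x),\qquad\langle\Lambda t_x,t_x\rangle\ge\omega h(x).$$
*Let $\mathcal R$ be the minimax risk for estimating $\Lambda\theta$ from $K_0\theta+\epsilon W$ over $\{\theta\in L^2:\|\theta\|_p\le1\}$. Then, with an absolute constant $c>0$,*
$$\mathcal R+\omega^2\eta^{2/p-1}\ge c\,\omega^2B^{-2}\varphi(h,\epsilon/\kappa).$$

**Proof.** Put $\tau=\epsilon/\kappa$. Values $u\le\eta$ contribute at most $\eta^{2/p-1}$ to (4), so fix $\eta<u<H$. Let $U\subset\{h>u\}$ have finite positive measure, put $n=u\mu(U)$, and let $m$ be an integer with $1\le m\le1+n$.

*Choice of atoms.* Draw $x_1,\dots,x_m$ independently from the normalized restriction of $\mu$ to $U$, and put $g_i=t_{x_i}/\sqrt{h(x_i)}$. Then
$$\|g_i\|=1,\qquad\|g_i\|_1\le B/\sqrt u,\qquad\|K_0g_i\|\le\kappa,\qquad\langle\Lambda g_i,g_i\rangle\ge\omega .$$
For a unit vector $b$ we have $E\langle g_i,b\rangle^2\le\min(1,\|Tb\|^2/n)$. Hence $Q=E\,g_i\otimes g_i$ has norm at most $2B^2/m$.

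Define
$$Z_1=\sup_{|\xi_i|\le1}\Big\|\sum\xi_ig_i\Big\|=\sup_{\|b\|\le1}\sum|\langle g_i,b\rangle|,\qquad Z_2=\sum_{i,j}\langle g_i,g_j\rangle\langle K_0g_i,K_0g_j\rangle .$$
Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle [23] give
$$EZ_1\le m\|Q\|^{1/2}+2E\Big\|\sum\varepsilon_ig_i\Big\|\le4B\sqrt m .$$
The variable $Z_2$ is nonnegative, by Schur's product theorem. Each off-diagonal term has mean $\operatorname{tr}(QK_0^*K_0Q)\le\|Q\|\kappa^2$, so $EZ_2\le3B^2m\kappa^2$. By Markov's inequality we can fix a draw with
$$Z_1\le12B\sqrt m,\qquad Z_2\le9B^2m\kappa^2 .$$

*A cube in the ball.* Let $\theta=\sum\xi_ig_i$ with $|\xi_i|\le a$. Hölder's inequality gives
$$\|\theta\|_p\le\|\theta\|_1^{2/p-1}\|\theta\|^{2-2/p}\le12B\,a\,m^{1/p}u^{1/2-1/p}.$$
Choose $a$ so that the right side equals 1.

*Bayes risk.* We use the van Trees argument [12]. Give the $\xi_i$ independent densities $a^{-1}\cos^2(\pi\xi/2a)$ on $[-a,a]$. Let $s_i$ be the derivative in $\xi_i$ of the logarithm of the joint density of $\xi$ and the data. Then
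$$Es_is_j=\frac{\pi^2}{a^2}1_{\{i=j\}}+\frac{\langle K_0g_i,K_0g_j\rangle}{\epsilon^2}.$$
For any estimator $\hat f$ of finite risk, integration by parts gives
$$E\Big\langle\hat f-\Lambda\theta,\sum s_ig_i\Big\rangle=\sum\langle\Lambda g_i,g_i\rangle\ge m\omega .$$
By the Cauchy-Schwarz inequality,
$$\mathcal R\ge\frac{m^2\omega^2}{\pi^2m/a^2+Z_2/\epsilon^2}\ge c\,\omega^2B^{-2}\,m\min\{m^{-2/p}u^{2/p-1},\tau^2\}.$$

Put $M=u^{1-p/2}\tau^{-p}$, so that $u^{2/p-1}=\tau^2M^{2/p}$. If $M<1$, take $m=1$. If $M\ge1$, take $m=\lfloor\min(1+n,M)\rfloor$. In both cases
$$\mathcal R\ge c\,\omega^2B^{-2}\tau^2\min\{1+n,M,M^{2/p}\}.$$
Let $U$ exhaust $\{h>u\}$ and take the supremum over $u$. ∎

## 7 Conclusion of Risk Bounds

### 7.1 Proof of Theorem 3

Two points on a fixed coordinate axis give $\mathcal R^*\ge c\epsilon^2$. By (6), also $\Phi,\Phi_n\ge c\epsilon^2$. Since $\eta^{2/p-1}\le\eta^{1-p/2}=\epsilon^4$, the additive terms below can be absorbed.

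*A common upper bound.* Choose $\Gamma\ge2$, valid in Section 4.2, so that it also bounds the $X$-norms of $T_k$ and $I-T_k$ and the $L^2$-norms of the products in (8). In (a), $\Gamma$ is a constant, because the $T_k$ are contractions on $L^2$. In (b) we can take $\Gamma=\epsilon^{-o(1)}$, using $I-T^n=(I+T+\dots+T^{n-1})(I-T)$.

Apply Lemma 2 to $v_k$, with $T=T_{k-1}$ and $\Omega_0=\{x:\mu(x)\le1/\eta\}$. We have $\tau_k\le2\Gamma$ and $h_{k-1}\le\Gamma^2/\mu$. By (7), $\Omega_0$ has at most $C\eta^{-\gamma}$ points. Since $|v_k(x)|\le\|v_k\|_p\,\mu(x)^{-1/p}$,
$$\int_{\Omega_0^c}v_k^2\,d\mu\le\|v_k\|_p^2\,\eta^{2/p-1}.$$

For the last term of (8), note that $\epsilon/\kappa_n\ge1$ and $h_n\le\Gamma^2$. So (10) and (6) give $\|T_nf\|^2\le\Gamma^4\varphi(h_n,\epsilon/\kappa_n)$.

Write $\rho=\kappa_{k-1}/\kappa_k$. Summing over $k$ and using (5), we obtain
$$\mathcal R^T\le Cn^2\Gamma^C\log^2(1/\epsilon)\Big[\rho^2\max_{0\le k\le n}\varphi(h_k,\epsilon/\kappa_k)+\epsilon^4\Big].\tag{11}$$

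*Part (b).* Here $\rho=\epsilon^{-1/n}$, so (11) is the upper bound.

For the lower bound, let $T_k=T^n$, where $T$ has bound $B=\epsilon^{-o(1)}$. Hölder's inequality for the spectral measure of $T$ gives
$$\|T^{n-1}\mathbf d_x\|\le\|T^n\mathbf d_x\|^{1-1/n}\|\mathbf d_x\|^{1/n}.$$
So whenever $h_k(x)>\eta$,
$$\|KT_k\mathbf d_x\|\le B\kappa_k\,\eta^{-1/(2n)}\,h_k(x)^{1/2}.$$
For $k=0$ this holds because $\|K\|\le1$. Lemma 3 with $\Lambda=I$, followed by (5), gives
$$\mathcal R^*\ge\epsilon^{o(1)}\eta^{1/n}\varphi(h_k,\epsilon/\kappa_k)\qquad\text{for every }k .$$

*Part (a).* Let $T$ be the sharp regularizer at level $\kappa$, and put $h(x)=\|T\mathbf d_x\|^2$. Take $R=(C\log(1/\eta))^{1/c}$ with $C$ large. On the spectral subspace $\{|K|>R\kappa\}$ we have $T^2(I+|K|^2/\kappa^2)\le\eta$. On $\{|K|\le\kappa/2B\}$ we have $T\ge1/2$. Consequently
$$\tfrac14q_{\kappa/2B}\le h\le q_{R\kappa}+\eta,\qquad\|KT\mathbf d_x\|^2\le\kappa^2(R^2h(x)+\eta).\tag{12}$$

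By (5), (6) and (12),
$$\varphi(h_k,\epsilon/\kappa_k)\le4(R^2\Phi+\epsilon^4).$$
This also holds for $k=0$, since $h_0=q_1$. Now (11), with $\rho=2$, gives the upper bound.

For the lower bound, there are three ranges of $\kappa$.

- If $\epsilon\le\kappa\le1/2B$, apply Lemma 3 to the regularizer at level $2B\kappa$. By (12) and (5), $\mathcal R^*\ge cR^{-2}\varphi(q_\kappa,\epsilon/\kappa)$.
- If $\kappa>1/2B$, apply Lemma 3 to $T=I$, with the same conclusion.
- If $\kappa<\epsilon$, then $q_\kappa\le q_\epsilon\le1$. So (6) gives $\varphi(q_\kappa,\epsilon/\kappa)\le\varphi(q_\epsilon,1)$, which is covered by the first range. ∎

### 7.2 Proof of Theorem 4

Put $\ell_0=\log(2N/\epsilon)$, $\Lambda=G^{-\sigma}$, $K_0=K\Lambda$ and $\kappa_j=k(2^j)2^{-j\sigma}$. Constant objects show that the minimax risk is at least $c\epsilon^2$. Since $q_0\ge1$, (6) gives $\Phi\ge\epsilon^2$. So additive errors of order $\epsilon^2$ are harmless.

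*Filters.* The Markov property gives $\|t(t+G)^{-1}\|_{1\to1}\le1$. Hence
$$t(t+G^{-1})^{-1}=I-(I+tG)^{-1}$$
has norm at most 2 on $L^1$. Let $b(z)=\exp(-z^{1/4}-z^{-1/4})$. By Lemma 1, applied to $G$ and to $G^{-1}$, the operator $T_j=b(G/2^j)$ has norm at most 8 on $L^1$.

Its kernel $t_{j,x}$ satisfies
$$h_j(x):=\|t_{j,x}\|^2=\sum_\nu b(\lambda_\nu/2^j)^2e_\nu(x)^2,\qquad e^{-6}q_j\le h_j\le CN2^{j\gamma}.$$

*The estimator.* The function $\Sigma(z)=\sum_{j\ge0}b(z/2^j)^3$ is bounded above and below on $[1,\infty)$. So
$$f=\sum_{j\ge0}2^{-j\sigma}S_jv_j,\qquad v_j=T_j^2\theta,\qquad S_j=(G/2^j)^{-\sigma}T_j\Sigma(G)^{-1},$$
and the $S_j$ are uniformly bounded on $L^2$.

By (10), $\|v_j\|\le C(N2^{j\gamma})^{1/p-1/2}$. Since $\sigma>\gamma(1/p-1/2)$, we can choose $J\le C\ell_0$ so that the terms $j>J$ have total norm at most $\epsilon$. By (6), we can also arrange that each of them contributes less than $\epsilon^2$ to $\Phi$.

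For $j\le J$ we have $v_j(x)=\langle Kf,u_{j,x}\rangle$, where
$$u_{j,x}=K_0^{-1}T_jt_{j,x},\qquad\|u_{j,x}\|\le C_0\,h_j(x)^{1/2}/\kappa_j .$$
Estimate $v_j$ as in Lemma 2, with $\Omega_0=\Omega$, $\tau=C_0\epsilon/\kappa_j$ and $\ell=C_1\ell_0$. Substitute in the series and drop the terms $j>J$.

For $j\le J$, the quantities $\tau$ and $\|h_j\|_\infty$ are bounded by powers of $2N/\epsilon$. Take $\eta=e^{-\ell}$ with $C_1$ large. Lemma 2 then bounds the risk by
$$C\ell_0^4\max_{j\le J}2^{-2j\sigma}\varphi(h_j,\epsilon/\kappa_j)+C\epsilon^2.\tag{13}$$

*Spectral tails.* Fix $j\le J$ and put $z_\nu=\max(\lambda_\nu/2^j,\,2^j/\lambda_\nu)$. Let $a=2(A+\sigma)$ and $R=(C_2\ell_0)^4$. When $z_\nu>R$,
$$b(\lambda_\nu/2^j)^2\le e^{-C_2\ell_0}\exp(-z_\nu^{1/4}).$$
By (9), for $C_2$ large,
$$\sum_{z_\nu>R}z_\nu^{a}\,b(\lambda_\nu/2^j)^2e_\nu(x)^2\le CN2^{J\gamma}e^{-C_2\ell_0}\le\eta/2.\tag{14}$$

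*Upper bound.* By (14),
$$h_j\le\eta+\sum_{|i-j|\le1+\log_2R}q_i .$$
For these $i$, the ratios $\kappa_i/\kappa_j$ and $2^{(i-j)\sigma}$ and their reciprocals are at most $CR^C$. So (5) and (6) bound (13) by $C\ell_0^C\Phi$.

*Lower bound.* If $h_j(x)>\eta$, then (14) gives
$$\|K_0t_{j,x}\|^2\le2A^2R^a\kappa_j^2\,h_j(x),\qquad\langle\Lambda t_{j,x},t_{j,x}\rangle\ge\tfrac12(R2^j)^{-\sigma}h_j(x).$$
Apply Lemma 3, and then (5) with $h_j\ge e^{-6}q_j$. The minimax risk is at least
$$cR^{-C}2^{-2j\sigma}\varphi(q_j,\epsilon/\kappa_j)\qquad\text{for every }j\le J .$$
The supremum defining $\Phi$ is attained in this range. ∎

## 8 Discussion

### 8.1 The Need for a Hypothesis

The formula of Theorem 3(a) cannot hold uniformly over all operators. Take counting measure on $N$ points, $p=1$ and $\epsilon=1/N$. By Kashin's theorem [2], there is a subspace $V$ of dimension at least $N/2$ on which $\|v\|\le C\|v\|_1/\sqrt N$. Let $K$ be the projection onto $V^\perp$.

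The error $g$ of least squares over the ball satisfies $\|g\|_1\le2$ and $E\|Kg\|^2\le4/N$. Applying Kashin's inequality to $g-Kg$ gives $E\|g\|^2\le C/N$. Yet $\Phi\ge\max_xq_\epsilon(x)\ge1/2$.

### 8.2 Limitations

Our risk formulas are accurate to logarithmic factors in Theorems 3(a) and 4, and to subpolynomial factors in Theorem 3(b). For homogeneous operators, [8] is sharper within its range of smoothness. The formulas carry little information when the risk itself decays only logarithmically.

We treat squared $L^2$ loss and $1\le p<2$, and the Besov results are for $q=p$. Theorem 1 produces redundant frames, and we do not know when they can be replaced by bases. For unstable operators, such as out-of-focus blur, we rule out diagonalization but do not determine the minimax risk.

### 8.3 Simultaneous Diagonalization

If bounded distortion is required, the scope of the WVD among convolutions on $\mathbb R^d$ cannot be enlarged by any choice of basis or frame. If subpolynomial distortion is allowed, which does not affect exponents of convergence, homogeneity is no longer the relevant condition. A diagonalizing system then exists exactly when some linear regularization of the operator is stable in the prior norm.
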